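# How Much Slack Does $b$-Min-Sep Subsampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the point at which $b$-min-sep subsampling stops behaving like Poisson subsampling and starts paying the multi-epoch privacy penalty of balls-in-bins. For $k$ epochs of length $T$, the relevant parameter is $\tau=k(T-b)(T-b+1)/T^2$. In a many-epoch limit with $\varepsilon$ fixed and $\delta\to0$, we determine the noise required by DP-SGD, and by BandMF with $o(T)$ bands, up to a factor $1+o(1)$. For $\varepsilon\ge\pi/2$, it matches full-batch training if and only if
$$\tau\ge\frac{\varepsilon}{\pi^2}\sin^2\frac\theta2,\qquad\text{where }\theta\in[\pi/2,\pi)\text{ solves }\theta=\varepsilon\sin\theta.$$
This condition is sufficient for any number of bands up to $b$. We also find the exact growth of the penalty as $\tau\to0$, and a second sharp threshold for DP-SGD with a fixed number of epochs.

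## 1 Introduction

The noise needed for private training depends on how batches are formed. Dong and Ganesh [1] introduced $b$-min-sep subsampling, in which a sampled example sits out the next $b-1$ iterations. It applies to DP-SGD [2] and to its correlated-noise variant BandMF [3]. At a fixed epoch length $T$, the scheme is Poisson subsampling when $b=1$ and balls-in-bins when $b=T$.

These endpoints have opposite strengths. Balls-in-bins uses every example equally often and at regular intervals. However, an example returns at the same position in each epoch, so an adversary can pool evidence across epochs. Poisson subsampling prevents this pooling, but uses examples unevenly. The experiments of [1] choose $b$ by a sweep.

In this work, we ask *how close $b$ can be to $T$ before the balls-in-bins penalty appears*. Call $w=T-b$ the *slack*. With positive slack, an example's position within the epoch performs a random walk on a circle, and the question is whether the adversary gains by tracking that walk.

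The answer is a sharp threshold. Over many epochs, tracking gains nothing at leading order once $w$ reaches an explicit value, which is about $(T/\pi)\sqrt{\varepsilon/k}$ for large $\varepsilon$. Any smaller multiple of that value costs a constant factor in noise. At the threshold, almost all gaps between participations are $(1+o(1))T$, yet the noise is that of full-batch training.

## 2 Background

### 2.1 BandMF and Privacy Accounting

Training runs for $n$ iterations. The strategy matrix $\mathbf C$ is lower triangular and Toeplitz, with $m\le b$ non-negative bands $c=(c_0,\dots,c_{m-1})$. We normalize $\sum_a c_a=1$, so $\|\mathbf C\|_{\rm op}\le1$. DP-SGD is the case $\mathbf C=\mathbf I$.

Let $\mathbf x\in\{0,1\}^n$ be one example's participation vector, and let $\mathbf z$ be standard Gaussian. Let $P$ and $Q$ be the laws of $\mathbf C\mathbf x+\sigma\mathbf z$ and $\sigma\mathbf z$, and write $H(P,Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\}$. When examples are sampled independently, BandMF with unit clip norm is $(\varepsilon,\delta)$-DP under zero-out adjacency if and only if
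$$\max\{H(P,Q),H(Q,P)\}\le\delta.$$
This follows from [4, Lemma 4.5] and is stated in this form in [7, Lemma 1]. The condition is monotone in $\sigma$. We write $\sigma_*$ for the least $\sigma$ satisfying it.

Throughout, $\varepsilon>0$ is fixed, and
$$L=\ln(1/\delta),\qquad \nu=n/T^2,\qquad \sigma_0^2=2\nu L/\varepsilon^2.$$
Full-batch DP-SGD at the same signal scale replaces $\mathbf x$ by $\mathbf 1/T$. It is a Gaussian mechanism of sensitivity $\sqrt\nu$, so it needs noise $(1+o(1))\sigma_0$ as $\delta\to0$.

### 2.2 $b$-Min-Sep Subsampling

We use the warm-start scheme of [1]. An available example is sampled with probability $p=1/(w+1)$. Its participation times $t_1<t_2<\cdots$ form a stationary renewal process with gaps $b+J$, where
$$\Pr[J=j]=p(1-p)^j,\qquad \mathbb EJ=w,\qquad \operatorname{Var}J=s^2:=w(w+1).$$
Thus $T=b+w$ and $\Pr[x_t=1]=1/T$. With $k=n/T$, set
$$\tau_n=ks^2/T^2.$$
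This is the variance accumulated over $k$ epochs by the *phase* $t_j/T-j$. It also equals the asymptotic participation variance computed in [1].

### 2.3 Gaussian Likelihood Ratios

We use two standard facts. The second is an argument of Talagrand, applied to polymers in [14].

**Lemma 2.1.** *Let $\mathbf v$ be a finitely supported random vector with independent copy $\mathbf v'$. Let $P,Q$ be the laws of $\gamma\mathbf v+\mathbf z$ and $\mathbf z$, with likelihood ratio $Z(\mathbf z)=\mathbb E_{\mathbf v}e^{\gamma\langle\mathbf v,\mathbf z\rangle-\gamma^2\|\mathbf v\|^2/2}$. Under $Q$:*

*(a) For $\alpha\ge2$, $\|Z\|_\alpha^2\le\mathbb Ee^{(\alpha-1)\gamma^2\langle\mathbf v,\mathbf v'\rangle}$, with equality at $\alpha=2$.*

*(b) If $\eta<\varepsilon$ and $A=\{Z\ge e^{-\eta},\ \|\nabla\ln Z\|\le\ell\}$ has probability at least $1/2$, then $H(Q,P)\le e^{-(\varepsilon-\eta)^2/(2\ell^2)}$.*

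*Proof.* The case $\alpha=2$ is a Gaussian integral. Nelson's theorem [13] says that the Gaussian noise operator with correlation $(\alpha-1)^{-1/2}$ is a contraction from $L^2$ to $L^\alpha$. This operator maps the ratio with parameter $\gamma\sqrt{\alpha-1}$ to the ratio with parameter $\gamma$, which gives (a).

For (b), $H(Q,P)\le\Pr[Z<e^{-\varepsilon}]$. Since $\ln Z$ is convex, this event lies at distance at least $(\varepsilon-\eta)/\ell$ from $A$. By Gaussian isoperimetry, the points at distance at least $t$ from $A$ have probability at most $e^{-t^2/2}$. ∎

## 3 Past Work and Our Contributions

**Accounting for balls-in-bins and $b$-min-sep:** The accountants of [1, 5, 8] evaluate or bound the privacy of a given configuration numerically. Dong and Ganesh observe the multi-epoch weakness of balls-in-bins experimentally and attribute it to the repeated pattern. We know of no earlier result locating the value of $b$ at which it begins.

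**Comparisons at extreme noise levels:** The expansions in [1, 6] hold the sampler fixed. They favor small participation variance as $\sigma\to0$, and find that samplers with uniform marginals agree to first order as $\sigma\to\infty$. McKenna and Ganesh [7] accordingly design separated samplers with fixed participation counts. We instead calibrate $\sigma$ to a fixed $\varepsilon$ as $\delta\to0$. In this limit, samplers with uniform marginals can differ by an unbounded factor even though $\sigma\to\infty$.

**Path detection and directed polymers:** Arias-Castro, Candès, Helgason and Zeitouni [9] studied the detection of a random path in Gaussian noise. The likelihood ratio of such a problem is a polymer partition function, whose weak-disorder limit solves the stochastic heat equation [10]. The variational problem in Section 4 is of the type governing that equation's weak-noise large deviations [11].

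The closest work on a circle is by Schorlepp, Sasorov and Meerson [12]. They use linear stability, asymptotics and numerics to find where the uniform solution ceases to be optimal. Their observable is the average of the logarithm of the solution, while ours is the logarithm of its average. Our instability calculation and the $\operatorname{sech}^2$ test function follow this literature. The new steps are global optimality all the way to the instability, and the reduction from privacy accounting.

**Our contributions:**

- In Section 4, we define a noise penalty $\kappa(\varepsilon,\tau)$. We determine exactly when it equals $1$ for $\varepsilon\ge\pi/2$, and find its asymptotics as $\tau\to0$ for every $\varepsilon$.
- In Section 5, we prove that $\sigma_*^2/\sigma_0^2\to\kappa$ over many epochs. The proof covers both adjacency directions and allows $\delta\to0$ at any rate.
- In Section 6, we treat DP-SGD with a fixed number of epochs. For example, when $\delta=1/T$ the critical slack is $T^{0.514\ldots}$.

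## 4 The Noise Penalty of a Drifting Phase

Let $(X_t)_{t\in[0,1]}$ be Brownian motion on $\mathbb T=\mathbb R/\mathbb Z$, with uniform starting point and variance $\tau$ per unit time. For bounded measurable $h$ on $[0,1]\times\mathbb T$, define
$$\Lambda(h)=\ln\mathbb E\exp\int_0^1h(t,X_t)\,dt,\qquad r=\inf\{\|h\|_2:\Lambda(h)>\varepsilon\},\qquad\kappa(\varepsilon,\tau)=\frac{\varepsilon^2}{r^2}.$$
Set $\kappa(\varepsilon,\infty)=1$. Informally, $h$ is a fluctuation of the noise, $\|h\|_2$ measures how unlikely it is, and $\Lambda(h)$ is the privacy loss it produces. Constant functions give $r\le\varepsilon$, so $\kappa\ge1$.

The infimum is unchanged if we restrict to trigonometric polynomials. Indeed, the Fejér means of $h$ are uniformly bounded and converge in $L^2$. Each $X_t$ is uniform, so their values of $\Lambda$ converge too.

**Theorem 4.1.** *Let $\theta=\varepsilon$ if $\varepsilon<\pi/2$. Otherwise let $\theta\in[\pi/2,\pi)$ solve $\theta=\varepsilon\sin\theta$. Put $\bar\tau=\theta\tan(\theta/2)/(2\pi^2)$. For $\tau>0$, $\kappa(\varepsilon,\tau)$ is finite and non-increasing in $\tau$, and:*

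1. *$\kappa=1$ whenever $\tau\ge\bar\tau$.*
2. *If $\varepsilon\ge\pi/2$, then $\bar\tau=\frac{\varepsilon}{\pi^2}\sin^2\frac\theta2$, and $\kappa>1$ whenever $\tau<\bar\tau$.*
3. *As $\tau\to0$,*
$$\kappa(\varepsilon,\tau)\sim\frac{3\varepsilon^2}{4\sqrt\tau\,\ln^{3/2}(1/\tau)},\qquad\text{and}\qquad\kappa(\varepsilon,0)=\infty.$$

The main difficulty is part 1, which must rule out every $h$, including those far from constant. We need two lemmas.

For a smooth positive density $\rho$ on $\mathbb T$, let $G$ be the mean-zero antiderivative of $\rho-1$, and put
$$\chi^2=\int(\rho-1)^2,\qquad I=\int\frac{\rho'^2}{\rho},\qquad \operatorname{Ent}=\int\rho\ln\rho,\qquad q=2\pi\|G\|_2.$$
Since $\int G^2G'=0$,
$$\int\rho G^2=\int G^2=q^2/(4\pi^2).\tag{1}$$

**Lemma 4.2.** *We have $q\le\chi$, $\ q^2\le\pi^2/3$, $\ 4\pi^2\chi^4\le Iq^2$, and $q^2\le2\operatorname{Ent}$.*

*Proof.* The first two claims follow from $q^2=\sum_{j\ne0}|\hat\rho_j|^2/j^2$ and $|\hat\rho_j|\le1$. For the third, write $\chi^2=\int\rho G'=-\int\rho'G$ and apply Cauchy–Schwarz and (1). In particular, $I\ge4\pi^2\chi^2$.

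The last claim is the transport inequality on the circle, and we prove it by heat flow as in [15]. Under $\partial_t\rho=\rho''$, the entropy decreases at rate $I$, while $q^2/2$ decreases at rate $4\pi^2\chi^2\le I$. Both tend to zero. ∎

The next identity is the usual action formula for Schrödinger bridges (see [16]), with free endpoints. Primes denote derivatives on $\mathbb T$.

**Lemma 4.3.** *For smooth $h$ and $\tau>0$, there are smooth positive densities $\rho_t$ and a field $V$ with $\partial_t\rho=-(\rho V)'$ such that*
$$\Lambda(h)=\iint h\rho-\mathcal K,\qquad \mathcal K=\frac{\operatorname{Ent}_0+\operatorname{Ent}_1}{2}+\int_0^1\Big(\frac{\tau I_t}{8}+\frac{A_t}{2\tau}\Big)dt,\qquad A_t=\int\rho_tV_t^2.$$

*Proof.* Let $f,g>0$ solve
$$-\partial_tf=\tfrac\tau2f''+hf,\quad f_1=1,\qquad\qquad\partial_tg=\tfrac\tau2g''+hg,\quad g_0=1.\tag{2}$$
By Feynman–Kac, $\int f_tg_t=e^\Lambda$ for every $t$. Set $\rho=e^{-\Lambda}fg$, $S=\frac12\ln(f/g)$ and $V=\tau S'$. Then (2) gives the continuity equation, together with
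$$\partial_tS=-h-\tfrac\tau4(f''/f+g''/g).$$
Integration by parts gives $\int\rho(f''/f+g''/g)=-I/2+2\int\rho S'^2$. Hence
$$\frac d{dt}\int\rho S=-\int h\rho+\frac{\tau I}8+\frac A{2\tau}.$$
The integral $\int\rho S$ equals $(\operatorname{Ent}_0+\Lambda)/2$ at time $0$ and $-(\operatorname{Ent}_1+\Lambda)/2$ at time $1$. Integrating in time proves the claim. ∎

*Proof of Theorem 4.1.* Increasing $\tau$ adds an independent Brownian motion to $X$. Conditioning on it shifts each $h(t,\cdot)$ and preserves $\|h\|_2$. So $r$ is non-decreasing in $\tau\ge0$.

**Part 1:** By monotonicity we may take $\tau=\bar\tau$. Put $a=2\pi^2\tau=\theta\tan(\theta/2)$, and apply Lemma 4.3 to a smooth $h$. The continuity equation and (1) give
$$\Big|\frac d{dt}q^2\Big|=8\pi^2\Big|\int\rho VG\Big|\le4\pi q\sqrt A.$$
The function $\zeta(t)=-\theta\tan(\theta(t-\frac12))$ satisfies $\dot\zeta+\zeta^2=-\theta^2$, $\zeta(0)=a$ and $\zeta(1)=-a$. Therefore
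$$\frac d{dt}(\zeta q^2)\le\dot\zeta q^2+4\pi|\zeta|q\sqrt A\le-\theta^2q^2+4\pi^2A.$$
Integrating and dividing by $4a$,
$$\frac{q_0^2+q_1^2}4+\int_0^1\frac{A}{2\tau}\,dt\ge\frac{\theta^2}{4a}\int_0^1q^2\,dt.$$
Combining this with Lemma 4.2 yields
$$\mathcal K\ge\frac1{4a}\int_0^1\chi^2\Big(a^2y+\frac{\theta^2}{y}\Big)dt,\qquad y=\chi^2/q^2\ge1,$$
where the integrand is zero if $q=0$.

If $\varepsilon\ge\pi/2$, then $a\ge\theta$, so the bracket is at least $a^2+\theta^2=2a\theta/\sin\theta=2a\varepsilon$. Otherwise it is at least $2a\theta=2a\varepsilon$. In both cases $\mathcal K\ge\frac\varepsilon2\int\chi^2dt$. Since $\int\rho^2=1+\chi^2$,
$$\Lambda(h)\le\frac{\|h\|_2^2}{2\varepsilon}+\frac\varepsilon2\iint\rho^2-\mathcal K\le\frac{\|h\|_2^2}{2\varepsilon}+\frac\varepsilon2.$$
Thus $\Lambda(h)>\varepsilon$ forces $\|h\|_2>\varepsilon$.

**Part 2:** The formula for $\bar\tau$ follows from $\theta=\varepsilon\sin\theta$. For $0<\tau<\bar\tau$, write $a=2\pi^2\tau=\vartheta\tan(\vartheta/2)$ with $0<\vartheta<\theta$. Let $F(t)\propto\cos(\vartheta(t-\frac12))$ have unit norm in $L^2[0,1]$.

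The kernel $e^{-a|t-t'|}/(2a)$ is the Green's function of $a^2-\partial_t^2$ with boundary conditions $\dot F(0)=aF(0)$ and $\dot F(1)=-aF(1)$. Our $F$ satisfies these conditions. So it is an eigenfunction of the kernel $e^{-a|t-t'|}$, with eigenvalue
$$\lambda=\frac{2a}{a^2+\vartheta^2}=\frac{\sin\vartheta}{\vartheta}>\frac1\varepsilon.$$
This kernel is the covariance of the centered process $\sqrt2\cos(2\pi X_t)$. Choose $\lambda'\in(1/\varepsilon,\lambda)$ and set
$$h(t,y)=\varepsilon-\eta^2\lambda'/2+\eta\sqrt2F(t)\cos(2\pi y).$$
Then $\Lambda(h)=\varepsilon+\eta^2(\lambda-\lambda')/2+O(\eta^3)$, while $\|h\|_2^2=\varepsilon^2-\eta^2(\varepsilon\lambda'-1)+O(\eta^4)$. Taking $\eta$ small gives $r<\varepsilon$.

**Part 3:** Lemma 4.2 gives $I\ge12\chi^4$. For smooth $h$, the top eigenvalue of $\frac\tau2\partial_y^2+h_t$ is therefore
$$\sup_\rho\Big(\int h_t\rho-\frac{\tau I}8\Big)\le\sup_{\chi\ge0}\Big(\|h_t\|_2(1+\chi)-\frac{3\tau}2\chi^4\Big)=\|h_t\|_2+\frac{3\|h_t\|_2^{4/3}}{4(6\tau)^{1/3}}.$$
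By Jensen's inequality, the time integral of the right side is at most $\mathcal E=\|h\|_2+\frac34(6\tau)^{-1/3}\|h\|_2^{4/3}$.

The function $f-1$ solves the first equation of (2) with an added source $h$ and terminal value zero. Grönwall's inequality gives $\|f_t-1\|_2\le\|h\|_2e^{\mathcal E}$, so
$$e^{\Lambda(h)}=1+\iint hf\le1+\|h\|_2+\|h\|_2^2e^{\mathcal E}.\tag{3}$$
In particular $r>0$, so $\kappa$ is finite.

Let $N_\xi=\frac43\sqrt\tau\,(\xi\ln\frac1\tau)^{3/2}$. If $\|h\|_2^2\le N_\xi$, then $\mathcal E\le\frac\xi2\ln\frac1\tau+o(1)$. For $\xi<1$, the right side of (3) then tends to $1$. Hence $r^2\ge N_\xi$ for small $\tau$.

For $\xi>1$, put $\mu^2=\xi\ln(1/\tau)/\tau$ and $W(y)=\tau\mu^2\operatorname{sech}^2(\mu y)$. Let $h$ be the periodic extension of $W|_{[-1/2,1/2]}$, constant in time. Then $h\ge W$ on $\mathbb R$ and $\|h\|_2^2\le\frac43\tau^2\mu^3=N_\xi$.

The function $\operatorname{sech}(\mu y)\le1$ is an eigenfunction of $\frac\tau2\partial_y^2+W$ with eigenvalue $\tau\mu^2/2$. Lifting $X$ to $\mathbb R$ and applying Feynman–Kac, for small $\tau$,
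$$e^{\Lambda(h)}\ge e^{\tau\mu^2/2}\int_{-1/2}^{1/2}\operatorname{sech}(\mu y)\,dy\ge\tau^{-\xi/2}/\mu\to\infty.$$
Thus $r^2\sim N_1$. Monotonicity gives $r=0$ at $\tau=0$. ∎

## 5 Noise Calibration over Many Epochs

We now connect $\kappa$ to the sampler. Consider a sequence of configurations with integer $k$ such that
$$T\to\infty,\qquad\delta\to0,\qquad\frac{k}{T\|c\|_2^2}\to\infty,\qquad\tau_n\to\tau\in[0,\infty].\tag{4}$$
The third condition says $k\gg T$ for DP-SGD, and $km\gg T$ for $m$ bands of comparable size. It implies $k\to\infty$, because $\|c\|_2^2\ge1/m\ge1/T$.

**Theorem 5.1.** *Under (4),*
$$1\le\liminf\frac{\sigma_*^2}{\sigma_0^2}\le\limsup\frac{\sigma_*^2}{\sigma_0^2}\le\kappa(\varepsilon,\tau).$$
*If also $m=o(T)$, then $\sigma_*^2/\sigma_0^2\to\kappa(\varepsilon,\tau)$.*

Together with Theorem 4.1, this answers our question.

**Corollary 5.2.** *Under (4), $\tau\ge\bar\tau$ implies $\sigma_*\sim\sigma_0$. If $m=o(T)$ and $\varepsilon\ge\pi/2$, the converse holds as well.*

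For $\varepsilon=2,4,8,16$, the thresholds are approximately $0.134$, $0.362$, $0.785$ and $1.607$. DP-SGD with Poisson subsampling has $\tau=\infty$, and balls-in-bins has $\tau=0$. For a given $\mathbf C$, the prefix-sum MSE is proportional to $\sigma_*^2$, so it incurs the same penalty.

To prove Theorem 5.1, we show that only finitely many Fourier modes of the output matter. Let $\mathcal H_d$ be the real trigonometric polynomials $h(t,y)$ of period $1$ and degree at most $d$ in each variable. For large $k$ and $T$, the map
$$(\mathbf Uh)_t=n^{-1/2}h(t/n,t/T)$$
is an isometry from $\mathcal H_d$ into $\mathbb R^n$. Its range is spanned by the frequencies $2\pi(jk+l)/n$ with $|j|,|l|\le d$. Let $\Pi$ be the projection onto this range, and set
$$\mathbf v=\mathbf C\mathbf x/\sqrt\nu,\qquad Y=\langle\mathbf v,\mathbf v'\rangle,\qquad Y_d=\langle(\mathbf I-\Pi)\mathbf v,\mathbf v'\rangle.$$
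Here $\mathbf v'$ is an independent copy of $\mathbf v$. Note that $\mathbb E\mathbf v=\mathbf C\mathbf 1/\sqrt n$ has norm at most $1$.

### 5.1 The Spectrum of the Sampler

Let $u(j)=\Pr[x_{t+j}=1\mid x_t=1]$ for $j\ge1$, and $u(0)=0$. Put $\varphi(j)=u(|j|)-1/T$ and $\hat\varphi(\omega)=\sum_j\varphi(j)e^{i\omega j}$. Let $\Omega_D$ be the set of frequencies within $D/n$ of some $2\pi j/T$ with $|j|\le D$.

**Lemma 5.3.** *Suppose $\tau>0$. For each $D\ge1$ we can write $\varphi=\varphi_1+\varphi_2$, with $\hat\varphi_1$ supported on $\Omega_D$, so that*
$$\int|\hat\varphi_1|=O_D(1/T),\qquad\limsup\|\varphi_2\|_2^2/\nu=O(D^{-1/2}).$$
*If $\tau=\infty$, we may take $\varphi_1=0$, and then $\|\varphi_2\|_2^2=o(\nu)$.*

*Proof.* We first show
$$\|\varphi\|_2^2=O(1/T+T/s^2)=O(\nu/k+\nu/\tau_n).\tag{5}$$

Suppose $b\le T/3$. For $j\ge b$, the sampling rule gives $u(j)=p(1-\sum_{l=1}^{b-1}u(j-l))$. Hence $\varphi(j)=-p\sum_{l=1}^{b-1}\varphi(j-l)$. Since $p(b-1)\le1/2$, induction gives $|\varphi(j)|\le2^{-\lfloor j/b\rfloor}/T$, which implies (5).

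Now suppose $b>T/3$. Write the characteristic function of a gap as
$$g(\omega)=\frac{e^{i\omega b}}{1+w(1-e^{i\omega})}=\frac{e^{i\psi(\omega)}}{R(\omega)},\qquad\psi(0)=0.$$
Direct calculation gives, for large $T$,
$$R^2=1+4s^2\sin^2\frac\omega2,\qquad\psi'=b-\frac12+\frac{w+1/2}{R^2}\in[T/4,T].$$
As $w>0$, the sampler is a finite ergodic chain, so $\varphi$ is summable. For $\omega\neq0$, the renewal equation gives
$$\hat\varphi=2\operatorname{Re}\frac g{1-g}=\frac{R^2-1}{(R-1)^2+4R\sin^2(\psi/2)}-1,\qquad|\hat\varphi|\le\frac2{|R-e^{i\psi}|}.$$

Split $[0,\pi]$ into the sets $E_j=\{|\psi-2\pi j|\le\pi\}$. The set $E_0$ has length $O(1/T)$, and on it $0\le\hat\varphi+1\le\pi^2s^2\omega^2/(4\psi^2)=O(1)$.

On $E_j$ with $j\ge1$, we have $\omega\ge\pi j/T$, so $R^2-1\ge4s^2j^2/T^2$. Replace $R$ by this lower bound, which only decreases $|R-e^{i\psi}|$. Using $\int_0^{2\pi}|R-e^{i\psi}|^{-2}d\psi=2\pi/(R^2-1)$, we get
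$$\int_{E_j}|\hat\varphi|^2d\omega=O\Big(\frac T{s^2j^2}\Big)=O\Big(\frac\nu{\tau_nj^2}\Big).\tag{6}$$
Parseval's identity now gives (5), which settles the case $\tau=\infty$.

If $\tau<\infty$, then $w=o(T)$. Take $\hat\varphi_1=\hat\varphi\,1_{\Omega_D}$. Since $|\Omega_D|=O_D(1/n)$, Cauchy–Schwarz and (5) give $\int|\hat\varphi_1|=O_D(\sqrt{\nu/n})=O_D(1/T)$.

The formula for $\psi'$ gives $|\psi(\omega)-T\omega|\le(w+1)s^2\omega^3$. This is $o(1/k)$ at $\omega=2\pi j/T$ for fixed $j$. So for $1\le j\le\sqrt D$, we eventually have $|\psi-2\pi j|\ge D/(5k)$ on $E_j\setminus\Omega_D$. Since $|\hat\varphi|\le\pi/|\psi-2\pi j|$ on $E_j$, each of these sets contributes $O(\nu/D)$ to $\int|\hat\varphi_2|^2$. By (6), the sets with $j>\sqrt D$ contribute $O(\nu/\sqrt D)$ in total. Finally, $E_0$ contributes $o(\nu)$. ∎

### 5.2 The Overlap of Two Examples

**Lemma 5.4.** *Suppose $\tau>0$. Then:*

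*(a) $\limsup\mathbb Ee^{\lambda Y}<\infty$ for every $\lambda>0$.*

*(b) $\lim_{d\to\infty}\limsup\mathbb EY_d^2=0$. If $\tau=\infty$, then $\mathbb EY_0^2\to0$ and $\langle\mathbf U1,\mathbf v\rangle\to1$ in probability.*

*Proof.* (a) Let $\Gamma(j)=\sum_ac_ac_{a+j}$. It sums to $1$, is at most $\|c\|_2^2$, and vanishes for $|j|\ge b$. We have $Y\le\sum_{t\le n}\Delta_t$, where
$$\Delta_t=\nu^{-1}\sum_{\max(j,j')=t}x_jx'_{j'}\Gamma(j-j').$$
Let $\mathcal F_t$ be the history of both examples through iteration $t$. We claim that
$$\mathbb E[\Delta_t+\dots+\Delta_{t+\ell}\mid\mathcal F_t]\le\nu^{-1}\Big(8\|c\|_2^2+\sum_{j=1}^\ell u(j)^2\Big).\tag{7}$$

For each example, mark its participation in $(t-b,t]$, if any, and its first participation after $t$. There are at most four marked times. Each interacts with at most two participations of the other example, which accounts for the first term. Now condition on the two first participations after $t$, and let $j_0$ be their difference. The unmarked pairs contribute at most
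$$\sum_{j,j'=1}^{\ell}u(j)u(j')\Gamma(j-j'+j_0)\le\sum_{j=1}^{\ell}u(j)^2$$
in expectation, by Young's inequality. This proves (7).

By Lemma 5.3 and (4), the right side of (7) is at most $o(1)+O_D(\ell/n)+O(D^{-1/2})$. Choose $D$ large, and then $\ell=\lceil\eta n\rceil$ with $\eta$ small, so that it is eventually at most $1/(2\lambda)$.

We finish with Khasminskii's argument. Expand the $j$th power of the sum of $\Delta_t$ over a window of length $\ell$ into time-ordered products, and apply (7) repeatedly. Its conditional expectation at the start of the window is at most $j!(2\lambda)^{-j}$. The conditional exponential moment at $\lambda$ is thus at most $2$. Hence $\mathbb Ee^{\lambda Y}\le2^{\lceil1/\eta\rceil}$.

(b) Let $\mathbf e_\omega=n^{-1/2}(e^{i\omega t})_{t\le n}$ and $\Phi_l=(\varphi_l(t-t'))_{t,t'\le n}$. Then $\mathbb EY_d^2=\|(\mathbf I-\Pi)\mathbf M(\mathbf I-\Pi)\|_F^2$, where
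$$\mathbf M=\mathbb E\mathbf v\mathbf v^\top=\mathbf C\Big(\frac{\mathbf I}k+\frac{\Phi_2}k+\mathbf e_0\mathbf e_0^*+\frac{\Phi_1}k\Big)\mathbf C^\top,\qquad\frac{\Phi_1}k=\frac T{2\pi}\int\hat\varphi_1(\omega)\,\mathbf e_\omega\mathbf e_\omega^*\,d\omega.$$
The first two terms of $\mathbf M$ have squared Frobenius norms at most $\|c\|_2^2/\nu=o(1)$ and $\|\varphi_2\|_2^2/\nu$.

Outside its first $m$ coordinates, $\mathbf C\mathbf e_\omega$ equals $\mathbf e_\omega$ times a scalar of modulus at most $1$. Also $m/n\to0$. If $\omega\in\Omega_D$ is near $2\pi j/T$ and $2D\le|l|\le n/2$, summing a geometric series shows that the coefficient of $\mathbf e_\omega$ at frequency $2\pi(jk+l)/n$ is $O(1/|l|)$. Therefore, for $d\ge2D$,
$$\|(\mathbf I-\Pi)\mathbf C\mathbf e_\omega\|^2=O(1/d)+o(1)\quad\text{uniformly on }\Omega_D.$$
It follows that $\limsup(\mathbb EY_d^2)^{1/2}\le O(D^{-1/4})+O_D(1/d)$. Let $d\to\infty$ and then $D\to\infty$.

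If $\tau=\infty$, the same bounds give $\|\mathbf M-\mathbf e_0\mathbf e_0^*\|_F\to0$. Hence $\mathbb EY_0^2\to0$, and the first two moments of $\langle\mathbf e_0,\mathbf v\rangle$ tend to $1$. ∎

We need consequences that are uniform in $d$. Since $\mathbb EY^j=\|\mathbb E\mathbf v^{\otimes j}\|^2$ and projections reduce norms, $0\le\mathbb EY_d^j\le\mathbb EY^j$. Expanding exponentials and using Cauchy–Schwarz, and using Jensen for the lower bound, we obtain
$$\mathbb Ee^{\lambda|Y_d|}\le2\,\mathbb Ee^{\lambda Y},\qquad e^{-\|\mathbf y\|}\le\mathbb Ee^{\langle\mathbf y,\mathbf v\rangle}\le e^{\|\mathbf y\|^2/2}(\mathbb Ee^Y)^{1/2}\tag{8}$$
for all $\lambda>0$ and $\mathbf y\in\mathbb R^n$.

### 5.3 The Limit of the Low Modes

It suffices to prove Theorem 5.1 along subsequences on which $\sum_ac_ae^{2\pi ija/T}$ converges for every $j$. Then, for $h\in\mathcal H_d$, the functions $\sum_ac_ah(t,y+a/T)$ converge to some $\bar h\in\mathcal H_d$ with $\|\bar h\|_2\le\|h\|_2$. We have $\bar h=h$ if $h$ is constant or $m=o(T)$.

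**Lemma 5.5.** *If $\tau<\infty$, then $\langle\mathbf Uh,\mathbf v\rangle$ converges in law to $\int_0^1\bar h(t,X_t)\,dt$.*

*Proof.* Here $b/T\to1$, so there are eventually at most $2k$ participations. As $m/n\le1/k$ and $\sqrt{n\nu}=k$,
$$\langle\mathbf Uh,\mathbf v\rangle=\frac1k\sum_{j:\,t_j\le n}\bar h(t_j/n,t_j/T)+o(1).$$
We have $\Pr[t_1=t]=1/T$ for $t\le b$, so $t_1/T$ is asymptotically uniform on $[0,1]$.

The increments of $t_j/T-j$ are independent and centered. Their variance is $\tau_n/k$, and their fourth moment is $(9s^4+s^2)/T^4=o(1/k)$. Donsker's theorem for triangular arrays shows that this walk, at time $j/k$ and taken modulo $1$, converges to $X$. It also gives $\max_{j\le2k}|t_j/n-j/k|\to0$ in probability. The sum above is therefore a Riemann sum with the stated limit. ∎

Let $\Lambda_n(h)=\ln\mathbb Ee^{\langle\mathbf Uh,\mathbf v\rangle}$. For $0<\tau<\infty$, (8) supplies uniform integrability, so $\Lambda_n(h)\to\Lambda(\bar h)$. By convexity, the convergence is uniform on bounded subsets of $\mathcal H_d$. For $\tau=\infty$ we use only $d=0$. There the same statements hold with $\Lambda(h)=h$ and $r=\varepsilon$, by Lemma 5.4(b).

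### 5.4 Privacy Analysis

*Proof of Theorem 5.1.* Take $\sigma=(\varepsilon/r_0)\sigma_0$ for a fixed $r_0>0$. After rescaling, we are in the setting of Lemma 2.1 with $\gamma=r_0/\sqrt{2L}$. We first show that this noise suffices when $r_0<r$. This case requires $\tau>0$.

**Bounding $H(P,Q)$:** Fix $r_1\in(r_0,r)$ and define $\eta>0$ by $\varepsilon r_1/r=\varepsilon-3\eta$. Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $\Lambda(\bar h)\le\varepsilon-3\eta$ whenever $\|h\|_2\le r_1$.

For such $h$, let $\mathbb E_h$ denote expectation when $\mathbf v$ and $\mathbf v'$ are independently tilted by the density $e^{\langle\mathbf Uh,\mathbf v\rangle-\Lambda_n(h)}$. By (8), this density has $L^2$ norm at most a constant $K$ that does not depend on $h$, $d$ or $n$. With $\lambda=r_0^2/\eta$,
$$\mathbb E_he^{\lambda|Y_d|}\le1+K^2\big\|e^{\lambda|Y_d|}-1\big\|_2.$$
By Lemma 5.4 and (8), $Y_d$ is small in $L^2$ for large $d$ and has exponential moments bounded uniformly in $d$. So we can fix $d$ for which the right side is eventually at most $e^{2\eta}$.

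Now put $h=\gamma\mathbf U^\top\mathbf z$, a Gaussian element of the fixed space $\mathcal H_d$. The chi-squared tail gives
$$\Pr[\|h\|_2>r_1]=\exp\big(-(1+o(1))Lr_1^2/r_0^2\big).$$
Write $\mathbf v_\perp=(\mathbf I-\Pi)\mathbf v$. Dropping the factor $e^{-\gamma^2\|\Pi\mathbf v\|^2/2}$ from the likelihood ratio gives
$$Z\le e^{\Lambda_n(h)}Z_h,\qquad Z_h=\mathbb E_he^{\gamma\langle\mathbf v_\perp,\mathbf z\rangle-\gamma^2\|\mathbf v_\perp\|^2/2}.$$

Condition on a value of $h$ with $\|h\|_2\le r_1$. This does not change the law of $(\mathbf I-\Pi)\mathbf z$. Lemma 2.1(a) with $\alpha=2L/\eta$ gives $\|Z_h\|_\alpha\le e^\eta$, so $\Pr[Z_h>e^{2\eta}\mid h]\le e^{-2L}$. Also $\Lambda_n(h)\le\varepsilon-2\eta$ for large $n$, uniformly in $h$.

Consequently $\Pr[Z>e^\varepsilon]\le e^{-(1+\eta')L}$ for some fixed $\eta'>0$. Lemmas 2.1(a) and 5.4(a) give $\|Z\|_L=O(1)$. By Hölder's inequality,
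$$H(P,Q)\le\mathbb E[Z1_{Z>e^\varepsilon}]\le\|Z\|_L\Pr[Z>e^\varepsilon]^{1-1/L}=o(\delta).$$

**Bounding $H(Q,P)$:** Since $\gamma\to0$, Lemma 5.4(a) gives
$$\mathbb E(Z-1)^2=\mathbb Ee^{\gamma^2Y}-1\to0,\qquad\mathbb E\|\nabla Z/\gamma-\mathbb E\mathbf v\|^2=\mathbb E[Y(e^{\gamma^2Y}-1)]\to0.$$
So Lemma 2.1(b) applies with any small fixed $\eta>0$ and $\ell=(1+\eta)\gamma$. It yields
$$H(Q,P)\le\exp\Big(-L\frac{(\varepsilon-\eta)^2}{(1+\eta)^2r_0^2}\Big).$$
Because $r_0<r\le\varepsilon$, this is at most $\delta$ for small $\eta$. Letting $r_0\uparrow r$ proves the upper bound.

**A matching test:** Suppose a trigonometric polynomial $h$ satisfies $\|h\|_2<r_0$ and $\Lambda(\bar h)>\varepsilon$. Let $A$ be the event that the rescaled output has inner product greater than $t=\|h\|_2/\gamma$ with $\mathbf Uh/\|h\|_2$. Writing $\bar\Phi$ for the Gaussian tail,
$$Q(A)=\bar\Phi(t)=\delta^{\|h\|_2^2/r_0^2+o(1)}\gg\delta,\qquad P(A)=\mathbb E\,\bar\Phi\big(t-\langle\mathbf Uh,\mathbf v\rangle/t\big).$$
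As $t\to\infty$, $\bar\Phi(t-y/t)/\bar\Phi(t)\to e^y$ locally uniformly in $y$. Convergence in law and Fatou's lemma give $\liminf P(A)/Q(A)\ge e^{\Lambda(\bar h)}>e^\varepsilon$. Hence $H(P,Q)>\delta$ eventually.

A constant $h$ with these properties exists whenever $r_0>\varepsilon$. If $m=o(T)$, then $\bar h=h$, and a suitable $h$ exists whenever $r_0>r$. This proves both lower bounds, including when $\tau=0$. ∎

## 6 A Fixed Number of Epochs

With few long epochs, the calibrated noise is small, and the best test looks for a few unusually large coordinates. There is again a sharp threshold.

**Theorem 6.1.** *Fix an integer $k\ge1$, $a>0$ and $\beta\in[0,1)$. Let $\mathbf C=\mathbf I$, $n=kb$, $\delta=b^{-a}$ and $w+1=b^{\beta+o(1)}$, with $b\to\infty$. Put $e_j=1+(j-1)\beta$. Then*
$$\sigma_*^2\sim\frac1{2B\ln b},\qquad B=\min_{1\le j\le k}\frac{(\sqrt{a+e_j}-\sqrt a)^2}{j}.$$
*For every $k\ge2$, this equals the single-epoch noise asymptotically if and only if*
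$$\beta\ge\sqrt2-1+(2-\sqrt2)(\sqrt{a+1}-\sqrt a)^2.$$

Here $T\sim b$. Balls-in-bins has $\beta=0$ and pays a factor $k$ in noise variance. Above the threshold, the extra epochs cost nothing at leading order.

*Proof.* Let $\sigma^{-2}=2B'\ln b$. Identify $\mathbf x$ with its support, which has at most $k$ elements. For a rescaled output $\mathbf z$ and a set $S$, put $W_S=\prod_{t\in S}e^{z_t/\sigma-1/(2\sigma^2)}$, so that $Z=\mathbb E_{\mathbf x}W_{\mathbf x}$. For $|S|=j\ge1$,
$$\Pr[S\subseteq\mathbf x]\le p^{j-1}/T=b^{-e_j+o(1)}.\tag{9}$$

**Sufficiency of $B'<B$:** Choose $\eta>0$ with $\sqrt{jB'}<\sqrt{a+e_j-\eta}-\sqrt a$ for all $j\le k$. Call $\mathbf x$ *good* for an output if $W_S\le b^{e_{|S|}-\eta}$ for every nonempty $S\subseteq\mathbf x$. Let $\tilde Z=\mathbb E_{\mathbf x}[W_{\mathbf x}1_{\rm good}]$.

Under $P$, given $\mathbf x$, a $j$-element set $S\subseteq\mathbf x$ has $\ln W_S\sim\mathcal N(jB'\ln b,2jB'\ln b)$. A union bound gives
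$$\mathbb E_Q(Z-\tilde Z)\le2^k\max_jb^{-(e_j-\eta-jB')^2/(4jB')}=o(\delta).$$

Expand $\tilde Z^\alpha$ over $\alpha$ independent patterns. Let $S$ be the intersection of the last pattern with the union of the others. The coordinates of the last pattern outside $S$ appear in no other factor, and their weights have mean $1$. If $S$ is nonempty, goodness bounds $W_S$ by $b^{e_{|S|}-\eta}$. Summing over $S$ with (9) and iterating,
$$\mathbb E_Q\tilde Z^\alpha\le\big(1+(\alpha k+1)^kb^{-\eta+o(1)}\big)^\alpha=1+o(1)$$
for integers $1\le\alpha\le\lceil\ln^2b\rceil$. Taking the largest such $\alpha$,
$$H(P,Q)\le\mathbb E_Q(Z-\tilde Z)+e^{-(\alpha-1)\varepsilon}\,\mathbb E_Q\tilde Z^\alpha=o(\delta).$$

Taking $\alpha=2$ shows that $Z\to1$ in probability under $Q$. Next split $\sigma\nabla Z=\mathbb E_{\mathbf x}[\mathbf xW_{\mathbf x}]$ according to goodness. The bad part has expected norm $o(\delta)$. Only intersecting pairs of patterns contribute to the squared norm of the good part, so the same calculation bounds its expectation by $k2^kb^{-\eta+o(1)}$. Lemma 2.1(b) therefore applies with $\ell$ a fixed negative power of $b$, and gives $H(Q,P)=o(\delta)$.

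**Failure of $B'>B$:** Choose $j\le k$ and $\eta>0$ with $\sqrt{a+e_j+\eta}-\sqrt{jB'}<\sqrt a$. Consider the $j$-element sets whose first element is at most $b/2$ and whose gaps lie in $[b,b+2w]$. There are $b^{e_j+o(1)}$ of them, and for large $b$ they all lie in $[n]$. Let $A$ be the event that one of them satisfies
$$j^{-1/2}\sum_{t\in S}z_t>\sqrt{2(a+e_j+\eta)\ln b}.$$
A union bound gives $Q(A)=o(\delta)$.

Since $\Pr[J\le2w]\ge1/2$, the first $j$ participations form such a set with probability bounded away from zero. On that set, the statistic under $P$ is $\mathcal N(\sqrt{2jB'\ln b},1)$. Thus $P(A)\gg\delta$.

**The threshold:** Put $F(y)=\sqrt{\beta+(a+1-\beta)y^2}-\sqrt a\,y$, so that $\sqrt B=\min_{j\le k}F(j^{-1/2})$. Since $F$ is convex, the minimum is attained at $j=1$ if and only if $F(2^{-1/2})\ge F(1)$. Solving this inequality for $\beta$ gives the stated condition. ∎

## 7 Open Problems

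Our results are asymptotic and come without convergence rates. They suggest where to set $b$, but a finite training run still needs an accountant such as that of [1].

For $\varepsilon<\pi/2$, Theorem 4.1 shows that a threshold exists in $(0,\bar\tau]$, but does not identify it. When the number of bands is proportional to $T$, we prove only that $\tau\ge\bar\tau$ is sufficient. We also do not cover epoch counts between the regimes of Sections 5 and 6, or the fixed-count samplers of [7], whose phase can drift even though their participation variance is zero.
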